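# SHARP WORST-CASE BOUNDS FOR INEXACT NEWTON-TYPE OPTIMIZATION WITH AND WITHOUT ITERATED SENSITIVITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact Newton method with Iterated Sensitivities (INIS) of Quirynen, Gros and Diehl inherits the asymptotic rate of its forward solver. This paper determines two limits of that result. We consider strictly convex quadratic programs constrained only by the forward equations, with an exact Hessian of condition number at most $L^2$ and a forward iteration matrix of norm at most $\kappa<1$.

First, fix $\kappa$, let $L\to\infty$ and put $\ell=\ln L/\ln(1/\kappa)$. From a cold start, INIS needs $\ell^2/2+O(\ell)$ iterations in the worst case before its primal-dual error stays below a fixed tolerance. An example with six variables attains this bound, and its iterates grow faster than every power of $L$. Preliminary sensitivity updates reduce the count to $O(\ell)$.

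Second, consider deterministic methods with a bounded number, at least two, of Jacobian products per iteration. The best rate that they can guarantee uniformly in the dimension is exactly
$$\frac{\kappa(1+L)}{1+\sqrt{1+\kappa^2(L^2-1)}},$$
which exceeds $\kappa$ for every $L>1$. An explicit two-step method attains this rate with one forward and one adjoint product per iteration.

**Key words.** Newton-type methods, Iterated sensitivities, One-shot optimization, Lower complexity bounds

**AMS subject classifications.** 49M15, 90C30, 90C60, 65F10

## 1. Introduction.

We study the worst-case behavior of inexact Newton-type algorithms for the Nonlinear Programming (NLP) problem

$$\min_{z,w}\ f(z,w)\quad\text{s.t.}\quad g(z,w)=0,\tag{1}$$

with states $z\in\mathbb R^{n_z}$, controls $w\in\mathbb R^{n_w}$ and an invertible Jacobian $g_z$. Given an approximation $M\approx g_z$, the *forward problem* $g(z,w)=0$ can be treated for fixed $w$ by the steps $\Delta z=-M^{-1}g(z,w)$. Their local convergence is governed by $G:=I-M^{-1}g_z$.

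One would like to optimize as fast as one can simulate. The one-shot literature measures the loss by a retardation factor [5]. The adjoint-based Inexact Newton (IN) method, which substitutes $M$ for $g_z$ in the KKT matrix, may diverge even though the forward iteration contracts [2, 12]. Eigenvalue bounds for such substitutions are given in [1], and sufficient step size conditions for related schemes in [3].

Quirynen, Gros and Diehl [12] removed this defect by also iterating on the $n_w$ columns of $g_z^{-1}g_w$. With an exact Hessian, the asymptotic rate of their INIS method equals the spectral radius of $G$, however badly the Hessian is conditioned. Two improvements suggest themselves. One is an error bound at this rate with a moderate constant. The other is a method that achieves the same rate with far fewer than $n_w$ sensitivities. We show that both fail in the worst case, and determine by how much.

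Regarding the first, iterated derivatives are known to have transient phases of their own [8, 15]. The effect found here is different. In our example the sensitivity error decreases monotonically, and the growth occurs in the optimization iterates.

The closest results on the second concern strongly convex minimization under affine constraints [6, 13, 14]. They determine, up to constant factors, the complexity of first-order methods in terms of the condition numbers of the objective and the constraint matrix. In our setting they give the upper bound $O(L(1-\kappa)^{-1}\ln(1/\delta))$ for accuracy $\delta$, so the linear dependence on $L$ is expected. They do not identify the optimal contraction factor, which is the quantity to be compared with the forward rate.

**1.1. Contributions and Outline.** Section 2 defines a class of Quadratic Programs (QPs) and the methods under study. Section 3 bounds the error of INIS uniformly over this class. It also constructs an example showing that the superpolynomial constant in the bound is sharp to leading order in the exponent.

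Section 4 proves a lower bound for all deterministic methods that use at most $n_w-k-4$ Jacobian products in $k$ iterations. No linear span, stationarity or memory assumption is made. Section 5 presents a method that attains the rate in this bound, together with a local result for NLPs. Section 6 concludes the paper.

## 2. Problem Class and Newton-Type Methods.

Throughout, $0<\kappa<1<L$, norms are Euclidean, and $y=(z,w)$. After multiplying the constraints by $M^{-1}$, a QP of the form (1) reads

$$\min_y\ \tfrac12y^\top Hy+h^\top y\quad\text{s.t.}\quad Ay=b,\qquad A:=\begin{bmatrix}I-G&B\end{bmatrix}.\tag{2}$$

**Definition 1.** *The class $\mathcal P(\kappa,L)$ consists of all QPs (2), in any dimensions and with any matrix $B$, such that*
$$\|G\|\le\kappa,\qquad L^{-2}I\preceq H\preceq I,\qquad\|b\|\le1,\qquad\|h\|\le1.$$

In both constructions below, $G$ is normal with spectral radius $\kappa$. There, $\kappa$ is precisely the forward rate of [12].

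We write $x=(y,\mu)$ for the primal-dual variables and $x^\star$ for the solution. The KKT residual is

$$\mathcal F(x)=\begin{bmatrix}Hy+h+A^\top\mu\\Ay-b\end{bmatrix}=J(x-x^\star),\qquad J=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix}.$$

**2.1. Iterated Sensitivities.** Let $D^\star=(I-G)^{-1}B$. The sensitivity update of [12] generates

$$D_0=0,\qquad D_i=GD_{i-1}+B=(I-G^i)D^\star.$$

Put $A_i=[\,I\ \ D_i\,]$ and $Z_i=[\,-D_i^\top\ \ I\,]^\top$, so that $A_iZ_i=0$. INIS with a *head start* of $j\ge0$ sensitivity updates is the iteration

$$\begin{bmatrix}H&A_{j+k}^\top\\A_{j+k}&0\end{bmatrix}(x_k-x_{k-1})=-\mathcal F(x_{k-1}),\qquad k\ge1,\qquad x_0=0.\tag{3}$$

This is [12, Algorithm 2] with the exact Hessian. We call $j=0$ the *cold start*. Its initial sensitivity is $B=M^{-1}g_w$, so its first step is an IN step.

**2.2. General Methods.** A product with $G$ or $G^\top$ costs one forward or adjoint derivative of $g$ and one solve with $M$. We count only these operations.

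**Definition 2.** *A $(k,n_q)$-method is a deterministic algorithm that is given $\kappa,L,H,B,b,h$ and works in $k$ rounds. In each round it selects vectors $v$, depending arbitrarily on the answers from earlier rounds, and receives $Gv$ and $G^\top v$. It selects at most $n_q$ vectors in total, and finally returns a point $\hat y$.*

For example, $k$ iterations of IN form a $(k,2k)$-method. This remains true with Anderson acceleration [4] of any depth. INIS selects $n_w+2$ vectors in every round.

## 3. The Transient Phase of INIS.

In this section, the constants $c,c_1,c_2,L_0>0$ and those implied by $O(\cdot)$ depend only on $\kappa$, unless stated otherwise. We set
$$\ell:=\frac{\ln L}{\ln(1/\kappa)},\qquad\text{so that}\quad L=\kappa^{-\ell}.$$

**3.1. Error Recursion.** Let $e_k=y_k-y^\star$, $\omega_k=w_k-w^\star$ and $\nu_k=\mu_k-\mu^\star$. A subscript $z$ selects the state components of a vector.

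**Lemma 3.** *Let $r_k:=A_{j+k}e_k$. For $k\ge1$ and $i=j+k$, the iteration (3) satisfies*
$$r_k=Gr_{k-1},\qquad e_k=(r_k,0)+Z_i\omega_k,\tag{4a}$$
$$\nu_k=G^\top\nu_{k-1}-(He_k)_z,\tag{4b}$$
$$Z_i^\top He_k=-(G^iB)^\top\nu_{k-1},\tag{4c}$$
$$Z_{i-1}^\top He_k=-(G^{i-1}B)^\top\nu_k.\tag{4d}$$

*Proof.* Since $A_i-A=[\,G\ \ D_i-B\,]=GA_{i-1}$, Eq. (3) is equivalent to
$$He_k+A_i^\top\nu_k=A_{i-1}^\top G^\top\nu_{k-1},\qquad A_ie_k=GA_{i-1}e_{k-1}.$$
The second equation and the definition of $r_k$ give (4a). The state rows of the first equation give (4b). Multiplying the first equation by $Z_i^\top$ and by $Z_{i-1}^\top$ gives (4c) and (4d), because
$$A_iZ_{i-1}=-A_{i-1}Z_i=D_i-D_{i-1}=G^{i-1}B.\qquad∎$$

**3.2. A Uniform Error Bound.** The rate $\kappa$ holds uniformly in the dimensions and in $B$.

**Theorem 4.** *On every problem in $\mathcal P(\kappa,L)$ and for all $k\ge0$, the iterates (3) satisfy*
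$$\|x_k-x^\star\|\le(k+1)\,\kappa^{\,k-\ell^2/2-c(\ell+1)}\qquad\text{if }j=0,$$
$$\|x_k-x^\star\|\le c\,L^4(k+1)\,\kappa^k\qquad\text{if }j\ge\ell.$$

*Proof.* The point $y^f=((I-G)^{-1}b,0)$ is feasible and has norm $O(1)$. The difference $n=y^\star-y^f=(-D^\star w^\star,w^\star)$ satisfies $n^\top Hn=-n^\top(Hy^f+h)$, so $\|n\|=O(L^2)$. Therefore $e_0$ and
$$r_0=-z^\star-(I-G^j)D^\star w^\star,\qquad\nu_0=(I-G)^{-\top}(Hy^\star+h)_z$$
all have norm $O(L^2)$.

Let $\chi=(1+\kappa)/(1-\kappa)$, $i=j+k$ and $n_k=Z_i\omega_k$, and write $\|y\|_H^2=y^\top Hy$. From $B=(I-G)(I-G^i)^{-1}D_i$ we obtain
$$\|G^iB\omega_k\|\le\chi\kappa^i\|D_i\omega_k\|\le\chi L\kappa^i\|n_k\|_H.$$
Multiplying (4c) by $\omega_k^\top$ thus gives $\|n_k\|_H\le\|r_k\|+\chi L\kappa^i\|\nu_{k-1}\|$. By (4a),
$$\|e_k\|_H\le2\kappa^k\|r_0\|+\chi L\kappa^i\|\nu_{k-1}\|.\tag{5}$$
Since $\|He_k\|\le\|e_k\|_H$, Eq. (4b) yields
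$$\|\nu_k\|\le\kappa(1+\chi L\kappa^{i-1})\|\nu_{k-1}\|+2\kappa^k\|r_0\|.$$
Iterating this inequality gives
$$\|\nu_k\|\le\Pi_j\,\kappa^k\big(\|\nu_0\|+2k\|r_0\|\big),\qquad\Pi_j:=\prod_{i\ge j}(1+\chi\kappa^{i-\ell}).$$
Together with (5) and $\|e_k\|\le L\|e_k\|_H$, this shows that $\|x_k-x^\star\|=O(L^4\Pi_j(k+1)\kappa^k)$.

The factors of $\Pi_j$ with $i\ge\ell$ have product $O(1)$. Each factor with $i<\ell$ is at most $(1+\chi)\kappa^{i-\ell}$, and $\sum_{0\le i<\ell}(\ell-i)=\ell^2/2+O(\ell+1)$. Both bounds follow. ∎

**3.3. A QP Example With Maximal Growth.** The proof above allows an amplification of order $L\kappa^k$ in each of the first $\ell$ iterations. All of these amplifications can occur on a single problem.

**Theorem 5.** *For every $L\ge L_0$ there is a problem in $\mathcal P(\kappa,L)$, with $n_z=4$, $n_w=2$ and $G/\kappa$ orthogonal, on which INIS with a cold start satisfies*
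$$\max_k\|y_k-y^\star\|\ge\kappa^{-\ell^2/2+c\ell},\qquad\|\mu_k-\mu^\star\|\ge\kappa^{\,k-\ell^2/2+c\ell}\quad\text{for all }k\ge\ell.$$

*Proof.* Let $\varepsilon=3/L\le1$ and define
$$U=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad F=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad G=\kappa\begin{bmatrix}I&0\\0&U\end{bmatrix},\quad D^\star=\begin{bmatrix}I\\F\end{bmatrix},\quad N=\tfrac12\begin{bmatrix}I&I\end{bmatrix},$$
with $B=(I-G)D^\star$. Put $\alpha_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4)^\top$ and $P_k=\alpha_k\alpha_k^\top$. Since $U^kF$ is the reflection in the line through $\alpha_k$,
$$NG^kD^\star=\kappa^kP_k.\tag{6}$$
The remaining data are
$$\Lambda=\begin{bmatrix}N&P_0+\varepsilon I\end{bmatrix},\qquad H=\Lambda^\top\Lambda+\varepsilon^2I,\qquad b=0,\qquad h=A^\top N^\top\alpha_2.$$
We have $\varepsilon^2I\preceq H\preceq9I$ and $\|h\|\le9$. Dividing the objective by 9 therefore gives a member of $\mathcal P(\kappa,L)$. This leaves the primal iterates unchanged and divides the multipliers by 9, so we may work with the unscaled data.

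The solution is $y^\star=0$, $\mu^\star=-N^\top\alpha_2$. Hence $r_k=0$ and $e_k=Z_k\omega_k$. Define
$$\eta_k=\kappa^k/\varepsilon,\qquad R_k=I+\eta_kP_k,\qquad B_k=\kappa^{-k}G^kB,\qquad\hat\omega_k=\varepsilon\omega_k.$$
The matrices $B_k,D_k,Z_k$ are $O(1)$, and (6) gives $\Lambda Z_k=\varepsilon R_k$. With (4c) and (4d), we obtain
$$(He_k)_z=N^\top R_k\hat\omega_k-\varepsilon D_k\hat\omega_k,\tag{7a}$$
$$(R_k^2+Z_k^\top Z_k)\,\hat\omega_k=-\eta_kB_k^\top\nu_{k-1},\tag{7b}$$
$$(R_{k-1}R_k+Z_{k-1}^\top Z_k)\,\hat\omega_k=-\eta_{k-1}B_{k-1}^\top\nu_k.\tag{7c}$$

*Growth phase.* Eq. (7b) implies $\|\hat\omega_k\|=O(\eta_k\|\nu_{k-1}\|)$, so the last term in (7a) is $O(\|\nu_{k-1}\|)$. In the orthonormal basis $\alpha_k,\alpha_{k+2}$, the matrix $R_k$ equals $\operatorname{diag}(1+\eta_k,1)$. The first row of (7b) in this basis gives $(1+\eta_k)^2\alpha_k^\top\hat\omega_k=O(\eta_k\|\nu_{k-1}\|)$, and hence
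$$(1+\eta_k)\,\alpha_k^\top\hat\omega_k=O(\|\nu_{k-1}\|).$$
The second row then gives
$$\theta_k\,\alpha_{k+2}^\top\hat\omega_k=-\eta_k\,q_k^\top\nu_{k-1}+O(\|\nu_{k-1}\|),$$
where $q_k=B_k\alpha_{k+2}$ and $\theta_k=1+\|Z_k\alpha_{k+2}\|^2\in[2,10]$. Inserting both relations in (7a) and (4b) yields
$$\nu_k=\frac{\eta_k}{\theta_k}(q_k^\top\nu_{k-1})\,p_k+O(\|\nu_{k-1}\|),\qquad p_k:=N^\top\alpha_{k+2}.\tag{8}$$

The direction $p_k$ produced by one step is amplified by the next. Indeed, $\|p_k\|=1/\sqrt2$, and (6) gives
$$q_{k+1}^\top p_k=\alpha_{k+2}^\top(P_{k+1}-\kappa P_{k+2})\alpha_{k+3}=-\kappa\|p_k\|.\tag{9}$$
Suppose that $|q_k^\top\nu_{k-1}|\ge\frac\kappa2\|\nu_{k-1}\|$. This holds for $k=1$, because $\nu_0=p_0$. The leading term in (8) then has norm at least $\kappa\eta_k\|\nu_{k-1}\|/(20\sqrt2)$. If $\eta_k\ge c_1$ for a sufficiently large constant $c_1\ge1$, it follows from (8) and (9) that
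$$|q_{k+1}^\top\nu_k|\ge\tfrac\kappa2\|\nu_k\|,\qquad\|\nu_k\|\ge\tfrac{\kappa}{40}\eta_k\|\nu_{k-1}\|\ge2\|\nu_{k-1}\|.$$

Let $m$ be the last index with $\eta_m\ge c_1$. Since $\eta_k=\kappa^{k-\ell}/3$, we have $\ell-O(1)\le m\le\ell$. By induction,
$$\|\nu_m\|\ge\frac1{\sqrt2}\prod_{k=1}^m\frac{\kappa\eta_k}{40}\ge\kappa^{-\ell^2/2+O(\ell)}.$$
Eq. (4b) gives $9\|e_m\|\ge\|\nu_m\|-\|\nu_{m-1}\|\ge\|\nu_m\|/2$. This proves the first claim.

*Decay phase.* For $k>m$ we have $\eta_k<c_1$, and thus $\kappa^k=O(\varepsilon)$. Hence $R_{k-1}$ and $R_k$ are $O(1)$, and $Z_{k-1}^\top Z_k=3I+O(\varepsilon)$.

A product of two positive definite matrices has positive eigenvalues. The $2\times2$ matrix $R_{k-1}R_k+3I$ therefore has determinant at least 9, and its inverse is $O(1)$. For $L\ge L_0$, the inverse of the matrix in (7c) is then $O(1)$ as well. It follows that $\hat\omega_k$ and $(He_k)_z$ are $O(\eta_k\|\nu_k\|)$. By (4b),
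$$\kappa\|\nu_{k-1}\|=\|G^\top\nu_{k-1}\|\le(1+c_2\eta_k)\|\nu_k\|.$$
Since $\sum_{k>m}\eta_k=O(1)$, the norm $\|\nu_k\|$ is at least a constant multiple of $\kappa^{k-m}\|\nu_m\|$ for all $k\ge m$. This proves the second claim. ∎

**Corollary 6** (Worst-case iteration count of INIS). *Fix $\kappa$ and $\delta\in(0,1)$. Let $k_\delta$ be the first index from which on $\|x_k-x^\star\|\le\delta$ holds on all of $\mathcal P(\kappa,L)$. As $L\to\infty$, with constants depending on $\kappa$ and $\delta$,*
$$k_\delta=\ell^2/2+O(\ell)\quad\text{for }j=0,\qquad j+k_\delta=O(\ell)\quad\text{for }j=\lceil\ell\rceil.$$

*Proof.* The upper bounds follow from Theorem 4. In Theorem 5, the error is at least 1 for $\ell\le k\le\ell^2/2-c\ell$. ∎

**Remark 7.** The example starts at the exact primal solution, and its iterates are linear in $h$. A multiplier error of size $L^{-\ell/2+O(1)}$ therefore already drives the primal iterates out of the unit ball. For the initial sensitivity $M^{-1}g_w$, no starting radius polynomial in $1/L$ keeps the iterates in a fixed neighborhood of the solution.

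## 4. A Lower Bound for Methods Without Sensitivities.

For INIS, the conditioning of $H$ affects only the constant in the error bound. We now show that it affects the rate of every method that uses few products. Define

$$a=\sqrt{1+\kappa^2(L^2-1)},\qquad\rho=\frac{\kappa(L+1)}{1+a}.\tag{10}$$

From $\kappa L<a<L$ it follows that $\kappa<\rho<1$.

**Theorem 8.** *Let $k\ge1$ and $n_w\ge n_q+k+4$. For every $(k,n_q)$-method there is a problem in $\mathcal P(\kappa,L)$, with $n_z=2n_w$, diagonal $H$, and normal $G$ of spectral radius $\kappa$, such that*
$$\|\hat y-y^\star\|\ge\rho^{k+2}/a.$$

The proof constructs a periodic transport problem whose optimal state decays along the grid at rate $\rho$. The grid is then hidden by the classical resisting oracle argument [9].

*Proof.* Let $m\in\{k+1,k+2\}$ be even. Let $\mathbf e_i$, with $i$ taken modulo $2m$, be the unit vectors of $\mathbb R^{2m}$, and let $T\mathbf e_i=\mathbf e_{i+1}$. Denote by $P_+$ and $P_-$ the projectors onto the even and the odd vectors under $i\mapsto-i$. For $\beta>0$, consider

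$$\min_{z,\ w\text{ odd}}\ \tfrac12\|P_+z\|^2+\tfrac1{2L^2}\|P_-z\|^2+\tfrac12\|w\|^2\quad\text{s.t.}\quad(I-\kappa T)z+\beta w=\mathbf e_0.\tag{11}$$

*The solution of (11).* Eliminating $w$ leaves the constraint $P_+(I-\kappa T)z=\mathbf e_0$. The last objective term becomes $\|P_-(I-\kappa T)z\|^2/(2\beta^2)$. As $\beta\to\infty$, the optimal state $z^\beta$ thus tends to the solution $z^\infty$ of the problem without that term.

The matrix $X=(T+T^\top)/2$ preserves parity, $Y=(T-T^\top)/2$ reverses it, and $X^2-Y^2=I$. With an even multiplier $\mu$, the optimality conditions for $z^\infty$ are
$$P_+z^\infty=(I-\kappa X)\mu,\qquad P_-z^\infty=\kappa L^2Y\mu,$$
$$\big[(I-\kappa X)^2+\kappa^2L^2(I-X^2)\big]\mu=\mathbf e_0.$$
Hence $P_+z^\infty=\varphi(X)\mathbf e_0$, where
$$\varphi(\cos\theta)=\operatorname{Re}\frac1{1-\kappa\cos\theta-\mathrm i\kappa L\sin\theta}.$$
Let $\rho'=\kappa(L-1)/(1+a)$, so that $\rho\rho'=(a-1)/(a+1)$. The denominator factors as
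$$\tfrac{1+a}2\,(1-\rho e^{\mathrm i\theta})(1+\rho'e^{-\mathrm i\theta}).$$
Multiplying the two geometric series and taking real parts gives
$$\varphi(X)=\frac1{2a}\sum_{i\in\mathbb Z}\big(\rho^{|i|}+(-\rho')^{|i|}\big)T^i.$$
The vector $\mathbf e_m$ is even, so $\mathbf e_m^\top z^\infty$ is the sum of the coefficients with $i\equiv m\pmod{2m}$. These are all positive because $m$ is even, and those with $i=\pm m$ contribute more than $\rho^m/a$. We can therefore fix a finite $\beta$ with
$$\mathbf e_m^\top z^\beta\ge\rho^m/a.\tag{12}$$

*Embedding.* Split the state space as $\mathbb R^{n_w}\times\mathbb R^{n_w}$. Give the method the data
$$H=\operatorname{diag}(I,L^{-2}I,I),\qquad B=\begin{bmatrix}0\\\beta I\end{bmatrix},\qquad h=0,$$
and a unit vector $b$ in the first factor.

Let $V:\mathbb R^{2m}\to\mathbb R^{2n_w}$ be any isometry that maps even vectors into the first factor, odd vectors into the second, and $\mathbf e_0$ to $b$. Then $G=\kappa VTV^\top$ is normal with spectral radius $\kappa$. The resulting QP is the orthogonal sum of (11) and a problem with solution zero. Thus $z^\star=Vz^\beta$.

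*Choice of $V$.* Call $\operatorname{span}\{\mathbf e_i,\mathbf e_{-i}\}$ level $i$, for $0\le i\le m$. Each level is spanned by one even and at most one odd unit vector. Both $T$ and $T^\top$ map each level into the sum of the adjacent levels.

Once the method has selected its vectors in round $i\le k$, define $V$ on level $i$. Choose the images in the required factors, orthogonal to all earlier images and to all vectors selected so far. All later images will also be orthogonal to these vectors.

For a vector $v$ selected in round $i$, the vector $V^\top v$ then lies in the levels below $i$. Hence $Gv$ and $G^\top v$ depend only on the part of $V$ that is already defined, and can be returned to the method.

After round $k$, choose the remaining images in the same way, and also orthogonal to the state $\hat z$ of the output. Each choice is subject to at most $n_q+m+1<n_w$ linear conditions, so it is possible. Since $m>k$, we have $\hat z\perp V\mathbf e_m$. Eq. (12) now gives
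$$\|\hat y-y^\star\|\ge(V\mathbf e_m)^\top z^\star\ge\rho^{k+2}/a.\qquad∎$$

## 5. An Optimal Method Without Sensitivities.

We next attain the rate $\rho$ with the evaluations of a standard IN iteration. The scheme has the form of Polyak's heavy-ball method [11], with an indefinite matrix in place of the damping coefficient.

**5.1. Implementation.** Put
$$C=\tfrac12(\rho^{-1}+\rho),\qquad S=\tfrac12(\rho^{-1}-\rho),\qquad\gamma=\frac{\kappa^3L^3}a,\qquad K=aI-\frac{\kappa^2L^2}a(I-H).$$
From $\kappa(L+1)/\rho=a+1$ and $\kappa(L-1)\rho=a-1$ we obtain
$$C^2-S^2=1,\qquad\kappa(C+LS)=1,\qquad\kappa(LC+S)=a.\tag{13}$$
With $\tilde A=[\,I\ \ B\,]$, define the IN matrix and the damping matrix
$$\tilde J=\begin{bmatrix}H&\tilde A^\top\\\tilde A&0\end{bmatrix},\qquad W=\begin{bmatrix}(C/S)H&K\tilde A^\top\\\tilde AK&-\gamma S\,\tilde A(I-H)\tilde A^\top\end{bmatrix}.$$

---

**Algorithm 1** One iteration of the two-step inexact Newton method.

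**Input:** Iterates $x_k$ and $x_{k-1}$, matrices $\tilde J$ and $W$.

1. Evaluate $\mathcal F(x_k)$, using the products $Gz_k$ and $G^\top\mu_k$.
2. Solve $(\tilde J+W)\Delta x=(\tilde J-W)(x_k-x_{k-1})-2\mathcal F(x_k)$.

**Output:** $x_{k+1}=x_k+\Delta x$.

---

The matrix $\tilde J+W$ does not involve $G$. Its diagonal blocks are positive definite and negative semidefinite, respectively. Its off-diagonal block $\tilde A(I+K)$ has full row rank, since $K\succeq a^{-1}I$. It is therefore invertible.

**5.2. Contraction Theorem.** The analysis rests on a scalar root location result. For $\xi\in\mathbb C\setminus\{0\}$, write
$$t=\tfrac12(\xi+\xi^{-1}),\qquad s=\tfrac12(\xi-\xi^{-1}),\qquad d=Cs-St.$$
For $\sigma\in[1,L^2]$, let
$$\tau=1+(\sigma-1)\kappa S/a\ge1,\qquad p=\kappa\sigma+\kappa L^2(\tau-1),\qquad q=\kappa L\tau.$$
For $u,v\in\mathbb C$, define
$$\psi_\sigma(u,v)=\frac{(pt+qs)^2+\gamma(\sigma-1)sd}{\sigma}\,|u|^2-2(pt+qs)\operatorname{Re}(\bar uv)+\sigma|v|^2.$$

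**Lemma 9.** *Let $\sigma_1,\dots,\sigma_n\in[1,L^2]$, and let $u,v\in\mathbb C^n$ satisfy $u\ne0$ and $\|v\|\le\kappa\|u\|$. Then $\Psi(\xi):=\sum_i\psi_{\sigma_i}(u_i,v_i)$ satisfies*
$$|\Psi(\xi)|\ge\frac{\kappa^2\|u\|^2(|\xi|-1)^4}{4|\xi|^2}\qquad\text{for }|\xi|>1.$$

The proof combines a frequency-domain multiplier with a homotopy, as is customary in robust stability analysis [7].

*Proof.* The function $\xi^2\Psi(\xi)$ is a quartic polynomial. Since $p\ge\kappa\sigma$ and $q>0$, its leading coefficient satisfies
$$\sum_i\frac{(p_i+q_i)^2+\gamma\rho(\sigma_i-1)}{4\sigma_i}|u_i|^2\ge\frac{\kappa^2\|u\|^2}4.$$
It thus suffices to show that its four roots lie in the closed unit disc. By continuity of the roots, we may assume $\|v\|<\kappa\|u\|$.

We first exclude roots on the unit circle. At $\xi=\pm1$,
$$\Psi=\sum_i\sigma_i\,\big|v_i\mp(p_i/\sigma_i)u_i\big|^2.$$
This is positive, since otherwise $p_i/\sigma_i\ge\kappa$ would give $\|v\|\ge\kappa\|u\|$.

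Elsewhere on the circle, $t$ is real, $s\ne0$ is imaginary, and $s^2=t^2-1$. Let $\Omega=Lt/s-1$. The definitions and (13) give
$$Lq-p=\kappa(L^2-\sigma),\qquad\gamma S(\sigma-1)=\kappa^2L^3(\tau-1),\qquad\gamma C(\sigma-1)=\kappa^2L^2(\sigma-\tau).$$
Hence $\operatorname{Re}\Omega=-1$ and $\operatorname{Re}[\Omega(pt+qs)]=\kappa(L^2-\sigma)t$. Moreover,
$$\begin{aligned}&\operatorname{Re}\big[\Omega\big((pt+qs)^2+\gamma(\sigma-1)sd\big)\big]\\&\quad=\big[2Lpq-p^2-\gamma LS(\sigma-1)\big]t^2+\big[q^2+\gamma C(\sigma-1)\big](1-t^2)\\&\quad=\kappa^2\big[L^4\tau(\tau-1)+\sigma(2L^2-\sigma)\big]t^2+\kappa^2L^2\big[\tau(\tau-1)+\sigma\big](1-t^2).\end{aligned}$$
For scalars $u,v$, these three formulas combine to the identity
$$\begin{aligned}\operatorname{Re}[\Omega\,\psi_\sigma(u,v)]={}&L^2\big(\kappa^2|u|^2-|v|^2\big)+(L^2-\sigma)\,|v-\kappa tu|^2\\&+\frac{\kappa^2L^2\tau(\tau-1)}\sigma\,(L^2t^2+1-t^2)\,|u|^2.\end{aligned}$$
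The last two terms are nonnegative. Summing over the components gives
$$\operatorname{Re}[\Omega\Psi]\ge L^2(\kappa^2\|u\|^2-\|v\|^2)>0.$$

Now deform $v$ linearly to $0$, and then every $\sigma_i$ to $1$. The degree remains four and no root crosses the unit circle. At the end of the deformation,
$$\xi^2\Psi(\xi)=\tfrac14\kappa^2\|u\|^2\big((L+1)\xi^2-(L-1)\big)^2,$$
and all roots of this polynomial lie inside the disc. ∎

**Theorem 10.** *There is a constant $c(\kappa,L)$ such that Algorithm 1, started from $x_{-1}=x_0=0$, satisfies*
$$\|y_k-y^\star\|\le c(\kappa,L)\,(k+1)^5\rho^k$$
*on every problem in $\mathcal P(\kappa,L)$ and for all $k\ge0$.*

*Proof.* Constants in this proof depend only on $\kappa$ and $L$. Write $A=\tilde A-E$ with $E=[\,G\ \ 0\,]$. Multiply $\tilde A$, $E$ and $b$ from the left by $(\tilde A\tilde A^\top)^{-1/2}$, which has norm at most 1. This only changes the coordinates of the multipliers. We may thus assume
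$$\tilde A\tilde A^\top=I,\qquad\|E\|\le\kappa,\qquad\|b\|\le1.$$
The singular values of $A$ now lie in $[1-\kappa,1+\kappa]$. Hence $x^\star$, $J$, $\tilde J$ and $W$ are $O(1)$.

The errors $\epsilon_k=x_k-x^\star$ satisfy
$$\tfrac12(\tilde J+W)\epsilon_{k+1}+(J-\tilde J)\epsilon_k+\tfrac12(\tilde J-W)\epsilon_{k-1}=0.$$
For large $|\lambda|$, the series $\hat\epsilon(\lambda)=\sum_{k\ge0}\epsilon_k\lambda^{-k}$ therefore converges and solves
$$\mathcal T(\lambda)\hat\epsilon(\lambda)=\tfrac\lambda2(\tilde J+W)\epsilon_0-\tfrac12(\tilde J-W)\epsilon_{-1},\tag{14}$$
where
$$\mathcal T(\lambda)=\tfrac12(\lambda+\lambda^{-1})\tilde J+\tfrac12(\lambda-\lambda^{-1})W+J-\tilde J.$$

Substitute $\lambda=\rho\xi$ with $|\xi|>1$. Then $\frac12(\lambda+\lambda^{-1})=Ct-Ss$ and $\frac12(\lambda-\lambda^{-1})=d$. Hence
$$\mathcal T=\begin{bmatrix}(s/S)H&\Gamma\tilde A^\top-E^\top\\\tilde A\Gamma-E&-\gamma Sd\,\tilde A(I-H)\tilde A^\top\end{bmatrix},\qquad\Gamma=t(CI-SK)+s(CK-SI).$$
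The Schur complement of the upper left block is $-(S/s)Q$, with
$$Q=(\tilde A\Gamma-E)H^{-1}(\Gamma\tilde A^\top-E^\top)+\gamma sd\,\tilde A(I-H)\tilde A^\top.$$

Eq. (13) gives $C-Sa=\kappa$ and $Ca-S=\kappa L$. On an eigenvector of $H$ with eigenvalue $1/\sigma$, the matrix $\Gamma$ therefore acts as $(pt+qs)/\sigma$.

Let $\mu$ be a complex unit vector. Express $u=\tilde A^\top\mu$ and $v=E^\top\mu$ in a real orthonormal eigenbasis of $H$. Then $\|u\|=1$, $\|v\|\le\kappa$ and $\mu^*Q\mu=\Psi(\xi)$. Lemma 9 shows that $Q$ is invertible, with
$$\|Q^{-1}\|\le4|\xi|^2\kappa^{-2}(|\xi|-1)^{-4}.$$
Thus $\mathcal T(\lambda)$ is invertible for $|\lambda|>\rho$, and (14) continues $\hat\epsilon$ analytically to that region.

Since $|s|\ge(|\xi|-1)/2$, block inversion gives $\|\mathcal T^{-1}\|=O((|\xi|-1)^{-5})$ for $1<|\xi|\le2$. Cauchy's estimate on the circle $|\xi|=1+1/(k+1)$ yields $\|\epsilon_k\|=O((k+1)^5\rho^k)$. ∎

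Algorithm 1 is a $(k,2k)$-method, so Theorems 8 and 10 together determine the optimal rate.

**Corollary 11** (Optimal rate without sensitivities). *Let $k\ge1$ and $2k\le n_q\le n_w-k-4$. Let $\mathcal E_k$ be the infimum, over all $(k,n_q)$-methods, of the worst-case primal error on the problems in $\mathcal P(\kappa,L)$ with $n_w$ controls. Then*
$$a^{-1}\rho^{k+2}\le\mathcal E_k\le c(\kappa,L)(k+1)^5\rho^k.$$
*In particular, for any fixed number of at least two vectors per round, the optimal rate uniformly in the dimension is $\rho$.*

Relative to the forward solver, the optimal retardation factor is thus $\ln\kappa/\ln\rho$. It tends to 1 as $L\to1$, and is asymptotic to $L\kappa\ln(1/\kappa)/(1-\kappa)$ as $L\to\infty$. Table 1 evaluates it for the forward rate of the QP example in [12].

**Table 1.** *Optimal rate without sensitivities for $\kappa=0.48$.*

| Condition number $L^2$ | Rate $\rho$ | Retardation $\ln\kappa/\ln\rho$ |
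|---|---|---|
| $4$ | 0.626 | 1.57 |
| $10^2$ | 0.898 | 6.82 |
| $10^4$ | 0.989 | 67.8 |

**5.3. Local Convergence for NLPs.** To apply Algorithm 1 to (1), multiply the constraints by a fixed $M^{-1}$ and let $\mathcal F$ be the nonlinear KKT residual. Evaluate $B=M^{-1}g_w$ and the Hessian $H$ of the Lagrangian at $x_k$.

**Corollary 12.** *Let $f$ and $g$ be twice continuously differentiable. Let $x^\star$ be a KKT point at which $L^{-2}I\preceq H\preceq I$ and $\|I-M^{-1}g_z\|\le\kappa$. If $x_{-1}$ and $x_0$ are sufficiently close to $x^\star$, then*
$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\le\rho.$$

*Proof.* The matrices in Algorithm 1 are continuous in $x_k$, and $\tilde J+W$ is invertible near $x^\star$. They multiply differentiable terms that vanish at $(x^\star,x^\star)$. The map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is therefore differentiable at this fixed point. Its derivative is the iteration matrix for the QP with the data $H,G,B$ at $x^\star$.

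Every nonzero eigenvalue $\lambda$ of that matrix makes $\mathcal T(\lambda)$ singular, so $|\lambda|\le\rho$. By Ostrowski's theorem [10, Section 10.1], a fixed point whose derivative has spectral radius below one is locally attracting, with root convergence factor at most that radius. ∎

**Remark 13.** Optimality in Corollary 11 refers to rounds of products with $G$ and $G^\top$. The linear system in Algorithm 1 has the size of the IN system, but its nonzero lower right block can make it more expensive to factorize. The lower bound concerns problems with many controls. It does not restrict the eventual rate on a fixed problem, once the number of products exceeds $n_w$.

## 6. Conclusions.

On the class $\mathcal P(\kappa,L)$, iterated sensitivities move the conditioning of the Hessian from the convergence rate into the constant. With a bounded number of products per iteration, the best dimension-independent rate of a deterministic method is $\rho>\kappa$, and Algorithm 1 attains it. INIS has the rate $\kappa$, but for fixed $\kappa$ and large $L$ its worst-case constant after a cold start is $L^{\ell/2+O(1)}$. A head start of $\lceil\ell\rceil$ sensitivity updates makes that constant polynomial in $L$. Randomized methods, additional constraints, and Hessians that are positive definite only on the constraint null space are not treated here.
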